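\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Keeping the Gain with the Traders: a False-Name-Proof Double Auction with Polylogarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The SBBA mechanism of Segal-Halevi, Hassidim and Aumann (2016) is a truthful double auction in which the traders themselves keep almost all the gain-from-trade. However, one order placed under a false name can move its price across the whole range.
We present a prior-free double auction in which no trader gains, in expectation, from any combination of false bids, false asks and trades with himself. Traders are risk-neutral and single-unit, have values in $[0,1]$, and pay $1$ for each unit that they sell and cannot deliver. The mechanism is ex-post individually-rational and never runs a deficit. In every market with $k$ efficient deals, the traders keep, in expectation, the optimal gain-from-trade minus $O(\log^3 k)$.
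Some money on the table and some randomness are both necessary. An anonymous mechanism with these incentive properties that is strongly budget-balanced, or deterministic and deficit-free, guarantees no positive fraction of the optimum, however large the market.
\end{abstract}

\section{Introduction}
In a \emph{double auction}, buyers with private values $b_1\ge b_2\ge\cdots$ meet sellers with private values $s_1\le s_2\le\cdots$, and each wants to trade one unit. Let $g_j=b_j-s_j$, and let $k$ be the number of indices with $g_j\ge0$. The optimal \emph{gain-from-trade} is $\OPT=g_1+\dots+g_k$. A truthful, voluntary mechanism cannot always attain it without a subsidy \cite{MS83}. McAfee \cite{McAfee92} attains $(1-1/k)\OPT$, but this figure includes the operator's revenue, which can be nearly all of it.

\subsection{SBBA and False Names}
Segal-Halevi, Hassidim and Aumann \cite{SBBA} argued that one should count only what the traders keep, the \textbf{market-gain-from-trade}. Their mechanism SBBA uses the single price $\min(b_k,s_{k+1})$ and removes any excess supply by a lottery. It is \emph{strongly budget-balanced}: the operator keeps nothing. The traders keep at least $(1-1/k)\OPT$ in expectation.

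In both mechanisms, prices are set by orders that do not trade. If accounts are free, such orders cost nothing to forge.

\begin{example}
There are $k\ge2$ buyers with value $1$ and $k$ sellers with value $0$. SBBA sets the price to $1$, and the buyers gain nothing. Now one buyer opens a second account and offers to sell for $\varepsilon$. This offer is never executed, but it becomes $s_{k+1}$. The price drops to $\varepsilon$ and the buyer gains $1-\varepsilon$. \qed
\end{example}

Yokoo, Sakurai and Matsubara \cite{TPD} found this weakness in McAfee's mechanism, and repaired it by fixing a threshold price in advance. A badly placed threshold prevents all trade. Even a threshold that permits every efficient deal may leave most of the gain with the operator.

Can a market find its own price and leave the gain to the traders, when any of the orders might be forged? The difficulty is that the operator must keep almost nothing. A trader can then sell to himself almost for free, and so can forge executed orders too.

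\subsection{Our Mechanism}
We present FNDA, a False-Name-proof Double Auction. It assumes risk-neutral traders, values in $[0,1]$, and a fine of $1$ for each undelivered unit. Its properties (Theorem~\ref{thm:main}) are:
\begin{itemize}
\item It is \textbf{false-name-proof in expectation}. Whatever the others submit, one truthful order is at least as good as any finite set of bids and asks.
\item It is \textbf{ex-post individually-rational} and has \textbf{no deficit} in any realization. Orders that are not executed neither pay nor receive money.
\item It is \textbf{prior-free}. It knows the range of values, but nothing about their distribution or the size of the market.
\item Its expected \textbf{market-gain-from-trade} is at least $\OPT-O(\log^3k)$.
\end{itemize}
If the average efficient deal is worth a constant, the traders keep a fraction $1-O(\log^3k/k)$ of the optimum, compared with $1-1/k$ in SBBA. The hidden constant is very large, so the result is asymptotic.

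The SBBA paper ends by asking whether its lottery can be avoided, and whether other variants of McAfee's mechanism can be made strongly budget-balanced. For anonymous false-name-proof mechanisms both answers are negative (Theorem~\ref{thm:neg}): either requirement rules out every positive approximation ratio. So an operator who keeps nothing causes a loss of $\Omega(k)$, while one who keeps $O(\log^3k)$ can leave everything else to the traders.

FNDA has a separate defense against each of three manipulations.
\begin{enumerate}
\item A trader may surround the price with false orders. We aim at a small random imbalance between supply and demand, so he risks ending with a useless unit or an undeliverable one.
\item A buyer avoids that risk by placing one high bid and one ask near the price. We make the influence of an ask grow gradually above its limit, so that this pair costs him at least what it saves. This is the main new step.
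\item A trader may forge nearly the whole market. We charge a fee that shrinks with the volume, and limit the influence of each order to what its fee pays for.
\end{enumerate}
Section~\ref{sec:related} surveys related work. Section~\ref{sec:mech} defines the mechanism, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:alt} proves the negative results.

\section{Related Work}\label{sec:related}
\subsection{Double auctions}
SBBA was extended to multi-sided markets by Gonen and Segal-Halevi \cite{GS20}, again with one identity per trader. Babaioff, Nisan and Shaulker \cite{BNS26} show that in bilateral trade, burning money can increase what the traders keep. In our setting the reason for withholding money is different: it makes a simulated market costly.

The closest work on false names is the \textbf{threshold price} protocol \cite{TPD}. Our plain desks below are that protocol with a spread. We know of no published false-name-proof double auction that guarantees the traders $\OPT-o(k)$ without a prior. The table gives worst-case losses for values in $[0,1]$; an asterisk means ``in expectation''.
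\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Mechanism} & \textbf{False-name-proof} & \textbf{Budget} & \textbf{Traders' loss}\\
\hline\hline
Trade reduction \cite{McAfee92} & No & Surplus & $\Theta(k)$\\ \hline
SBBA \cite{SBBA} & No & Balance & at most $1$*\\ \hline
Threshold price \cite{TPD} & Yes & Surplus & $\Theta(k)$\\ \hline\hline
FNDA (this paper) & Yes* & Surplus & $O(\log^3k)$*\\ \hline
\end{tabular}
\end{center}

\subsection{False names in other settings}
Yokoo et al.\ \cite{YSM04} showed that false names rule out efficiency in combinatorial auctions. Pan et al.\ \cite{Pan24} show that the second-price auction is the only symmetric, non-wasteful, truthful and Sybil-proof way to allocate one good; this suggests why our rationing lotteries must exclude very few traders. Mazorra \cite{Maz23} proves a linear lower bound for deterministic Sybil-proof cost sharing, similar in spirit to Theorem~\ref{thm:neg}(b). Zhang et al.\ \cite{Zhang26} prove Sybil-robustness for a two-sided clinching mechanism built on an automated market maker. Our operator has no inventory.

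We borrow two tools. Our rule for choosing a desk is an exponential mechanism \cite{MT07} with the multi-scale normalization of Bubeck et al.\ \cite{BDHN}. Our payments follow Myerson's formula \cite{Mye81}. We prove everything that we need about both.

\section{The FNDA Mechanism}\label{sec:mech}
An \emph{order} is a bid or an ask for one unit, with a \emph{limit} in $[0,1]$ and a name of its own. A \emph{book} is a finite set of orders. Orders on each side are ranked by limit, with ties broken by name. A mechanism \emph{executes} equally many bids and asks, and sets a price for each. It is \emph{individually-rational} (IR) if no price violates its order's limit and unexecuted orders have no transfers. It has \emph{no deficit} if the bids always pay at least what the asks receive.

A trader may submit any finite set of orders. Let $n$ be the number of his executed bids minus the number of his executed asks. His utility is $\val(n)$ minus his net payment, where for a buyer with value $v$ and a seller with value $s$, respectively,
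\[
\val(n)=\begin{cases}v&n\ge1\\ n&n\le0\end{cases}
\qquad\text{and}\qquad
\val(n)=\begin{cases}0&n\ge0\\ n+1-s&n\le-1.\end{cases}
\]
Thus trades with oneself cancel, spare units are worthless, and each missing unit costs $1$. A heavier fine would only make deviations worse. A mechanism is \emph{false-name-proof} if, against every book of other orders, a single truthful order (under any name) maximizes expected utility.

\begin{theorem}\label{thm:main}
In this model FNDA is IR, has no deficit and is false-name-proof. In every market, the expected total utility of truthful traders is at least $\OPT-O(\log^3(k+2))$.
\end{theorem}

Replacing each price $t$ by $1-t$ exchanges buyers with sellers. The model and the mechanism are symmetric under this reflection, so we often treat only one side.

\subsection{Set up the levels and the posted desks}
FNDA draws one \emph{desk} at random. The desk \emph{admits} some orders and executes nearly all of those. Desks are grouped in \emph{levels} $\ell\ge\ell_0$, where $\ell_0\ge7$ is an absolute constant chosen at the end of the proof. Put $K=2^{\ell_0-1}$, $\kappa=10^6$ and $r=7/6$. Level $\ell$ has the following parameters, whose subscript $\ell$ we usually omit:
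\begin{gather*}
\eta=2^{-\ell},\qquad \delta=K\eta,\qquad W=6\ell,\qquad T=2W^2,\qquad H=2\kappa W\ell+1,\\
Z=2T+H,\qquad G=Z/\eta,\qquad \zeta=\frac{\eta}{1000W},\qquad B=\frac{10\ln(1/\eta)}{\zeta}.
\end{gather*}
Here $\delta$ is the fee and $\eta$ is the size of the errors that it must cover. $Z$ bounds the imbalance, and $G$ is the volume needed to absorb it. Note that $4/\eta\le r^{W-1}$.

Divide $[0,1]$ into cells of length $\delta$. For a cell, let $D$ be the number of bids at or above its top, and $A$ the number of asks at or below its bottom. Each cell has two \emph{posted desks}:
\begin{itemize}
\item The \textbf{plain desk} admits and executes the best $\min(D,A)$ orders on each side.
\item The \textbf{lottery desk} is closed, admitting nothing, if $\min(D,A)<G$. Otherwise it admits the best $\min(D,A+Z)$ bids and the best $\min(A,D+Z)$ asks. It executes the short side and a uniformly random subset of the long side. Each admitted order is executed with probability at least $1-\eta$.
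\end{itemize}
At an open posted desk, deleting unadmitted orders does not change the admitted set. Neither does changing the limit of an admitted order, as long as it stays admitted. Posted desks are rarely drawn in a large market. Their purpose is to give every relevant false order some chance of paying a fee.

\subsection{Smooth the excess supply}
Fix a level and a book $X$. Place \emph{entries} on the line $[-1,2]$: each ask at its limit plus $\delta$, each bid at its limit minus $\delta$, and $H$ \emph{phantoms}, which never trade. The phantoms run from $0$ to $1$ and are equally spaced in the coordinate
\[
\xi(t)=\int_0^t\frac{du}{\mu(u)},\qquad \mu(u)=\eta+\min(u,1-u).
\]
Since $\xi(1)\le2\ell$, their spacing is at most $1/(\kappa W)$. Also,
\begin{equation}\label{eq:xi}
|\xi(t')-\xi(t)|\le c\quad\Longrightarrow\quad \mu(t')\le e^c\mu(t)\ \text{ and }\ |t'-t|\le(e^c-1)\mu(t).
\end{equation}
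Among entries of equal value, asks come first and bids last; better asks come earlier and better bids later. A \emph{point} $t$ is a value together with a position among the entries of that value.

Let $A(t)$ count the asks before $t$ and $D(t)$ the bids after $t$. Let $h(t)$ be half the difference between the numbers of phantoms before and after $t$. The \emph{excess supply}
\[
E(t)=A(t)-D(t)+h(t)
\]
increases by $1$ at each entry. The \emph{index} of an entry is the average of $E$ just before and just after it, so the indices are consecutive integers. Deleting a bid adds $1$ to the indices of the earlier entries. Deleting an ask subtracts $1$ from those of the later entries. The \emph{volume} is
\[
V=\tfrac12\bigl(\#\{\text{bids of index}>0\}+\#\{\text{asks of index}<0\}\bigr).
\]

\begin{lemma}\label{lem:vol}
(a) Deleting orders never raises $V$. It lowers $V$ by at most the number of deleted bids of index $\ge0$ and deleted asks of index $\le0$. Raising a bid from index $j$ to index $j'$ never lowers $V$. It raises $V$ by at most $1$, and only if $j\le0\le j'$ and $j<j'$.

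(b) $V\le k+H$, and at most $V+H$ deals have $g_j>2\delta$.

(c) Suppose $V\ge2G-1$. Every point with $|E|\le2T$ has $A,D\ge G$ and $|A-D|\le Z$, and lies in $[\delta,1-\delta]$. Every ask of index $<2T$ and every bid of index $>-2T$ is admitted by some lottery desk of the level.
\end{lemma}
\begin{proof}
(a) For one order, this follows from the index shifts above. For several, delete the bids from lowest to highest and then the asks from highest to lowest. At its deletion, a bid still has its original index, and an ask has at least its original index.

(b) The two counts in $V$ differ by at most $(H+1)/2$. The smaller one is at most $k$. If $g_j>2\delta$, then the $j$-th ask precedes the $j$-th bid, so at least one of them is counted.

(c) At most $2T$ entries separate the point from the entry of index $0$. Hence $A,D\ge V-Z\ge G$, and $|A-D|\le|E|+H/2\le Z$. The point has an ask before it and a bid after it, so it lies in $[\delta,1-\delta]$. Now take a point $t$ with $E(t)=2T-\frac12$. The interval $[t-\delta,t+\delta]$ contains a cell. Its lottery desk is open and admits all asks before $t$, since $A(t)\le D(t)+Z$. Bids are symmetric. \qed
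\end{proof}

Call an ask before $t$ \emph{old} if a phantom, or at least $W$ bids, or at least $W$ asks lie between it and $t$. Let $o(t)$ be the number of old asks, and put
\[
\alpha(t)=\eta\,r^{A(t)}+\int_{-1}^t r^{\max(A(u),\,o(t))}\,du .
\]
Define $\beta(t)$ by reflection, from the bids after $t$ and an integral over $[t,2]$. The \emph{smoothed excess supply} and its inverse are
\[
\Lambda_X(t)=\log_r\alpha(t)-\log_r\beta(t)+h(t),\qquad \pi_X(y)=\inf\{t:\Lambda_X(t)\ge y\}.
\]
Part (c) of the next lemma is the reason for this definition. A new ask raises $E$ by $1$ at once, but raises $\Lambda$ only gradually.

\begin{lemma}\label{lem:smooth}
(a) Each of the three terms of $\Lambda$ is nondecreasing, and $|\Lambda-E|\le W-1$. The difference $\Lambda(t)-E(t)$ is determined by $t$ and the $2W$ entries on each side of it.

(b) Let $\Lambda'$ be the function after an ask is inserted at a point $t_0$. Then $\Lambda'\le\Lambda$ before $t_0$, and $\Lambda'\le\Lambda+1$ after it.

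(c) If $t\ge t_0+\eta$ and $x:=\Lambda(t)-\Lambda(t_0)<1$, then $\Lambda'(t)-\Lambda(t)\le x/2$.
\end{lemma}
\begin{proof}
(a) Both $A$ and $o$ are nondecreasing, so $\alpha$ is too. The ratio $\alpha(t)/r^{A(t)}$ lies in $[\eta,4]$. It depends only on $t$ and the asks that are not old, and these are among the last $2W$ entries. The same holds for $\beta$, by reflection.

(b) The new ask can only make more bids old, so $\beta'\ge\beta$. Before $t_0$ we have $\alpha'=\alpha$. After $t_0$, each of $A$ and $o$ grows by at most $1$, so $\alpha'\le r\alpha$.

(c) A phantom between $t_0$ and $t$ would give $x\ge1$. So would $W$ bids, by the bounds on $\beta/r^D$. Hence the insertion affects $o(t)$ only through the third clause of ``old'', whose count rises from $A(t)-W$ to $A(t)+1-W$. For $u<t_0$, the integrand therefore grows by at most $(r-1)r^{A(t)-W}$. Let $I$ be the part of the integral in $\alpha(t)$ that lies over $[t_0,t]$. Since $3r^{-W}\le\eta$,
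\[
\alpha'(t)-\alpha(t)\le(r-1)\bigl(2\eta r^{A(t)}+I\bigr).
\]
On the other hand, $\Delta:=\alpha(t)-\alpha(t_0)\ge\eta(r^{A(t)}-r^{A(t_0)})+I$, and $I\ge\eta r^{A(t_0)}$. So $\Delta\ge I$ and $\Delta\ge\eta r^{A(t)}$, which gives $\alpha'(t)-\alpha(t)\le3(r-1)\Delta=\Delta/2$. Thus
\[
\ln\frac{\alpha'(t)}{\alpha(t)}\le\frac12\Bigl(1-\frac{\alpha(t_0)}{\alpha(t)}\Bigr)\le\frac12\ln\frac{\alpha(t)}{\alpha(t_0)}\le\frac x2\ln r .
\]
Together with $\beta'\ge\beta$, this proves the claim. \qed
\end{proof}

\subsection{Run the clearing desk}
Each level has one \textbf{clearing desk}. On a book $N$ it is closed if $V<2G$. Otherwise:
\begin{enumerate}
\item Draw $R\in[-T,T]$ with density $\phi(R)\propto e^{-|R|/W}$.
\item Give each order $j$ a \emph{quote} $\pi_j$, computed from the book $N-j$ without it. A bid has quote $\pi_{N-j}(R+1)$, and is admitted if $\Lambda_{N-j}(j)>R+1$. An ask has quote $\pi_{N-j}(R-1)$, and is admitted if $\Lambda_{N-j}(j)<R-1$.
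\item Call an entry \emph{near} if its index is within $5W$ of $R$. Bids after the near entries and asks before them are \emph{deep}. The remaining orders are \emph{out}.
\item Execute each admitted near order independently with probability $1-2\eta$. Execute all deep orders, except for a uniformly random set on one side, of the size needed to balance the market.
\end{enumerate}

\begin{lemma}\label{lem:clear}
At an open clearing desk, for every $R$:

(a) A bid of index $>R+W$ is admitted and a bid of index $<R-W$ is not; the reverse holds for asks. If a bid is admitted, so is every better bid. Some point of value $\pi_N(R)$ has $|E-R|\le W+1$.

(b) Bids have $\pi_j\ge\pi_N(R)$ and asks have $\pi_j\le\pi_N(R)$, with equality for deep orders. Admission of the near orders is determined by the near entries and their indices.

(c) A deep order is executed with probability at least $1-\eta$. The execution probability of a bid is nondecreasing in its limit.
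\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:smooth}(a), $\Lambda_{N-j}(j)-1$ is within $W$ of the index of a bid $j$. Moreover, $\Lambda_{N-j}(j)$ is computed from $\alpha$ just before $j$ and $\beta$ just after $j$ in $N$, so it is monotone along the line. The last claim follows from $|\Lambda-E|\le W-1$.

(b) For an ask, Lemma~\ref{lem:smooth}(b) gives $\Lambda_N\le\Lambda_{N-j}+1$, so $\pi_j\le\pi_N(R)$. Bids are symmetric. All quotes, and all admissions not settled by (a), are determined on the stretch where $|E_N-R|\le2W$. There $\Lambda_N-E_N$ and $\Lambda_{N-j}-E_{N-j}$ involve only near entries. In particular, $\Lambda_{N-j}=\Lambda_N+1$ on this stretch if $j$ is a deep bid.

(c) The imbalance is at most $T+H/2+10W+2\le Z$, and each side has at least $G=Z/\eta$ deep orders by Lemma~\ref{lem:vol}(c). As a bid rises, its probability goes from $0$ to $1-2\eta$ and then to the probability of a deep bid, which by (b) does not depend on its limit. Raising a bid cannot close the desk. \qed
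\end{proof}

\subsection{Choose a desk and set the payments}
Give each plain, lottery and clearing desk the base weight $\eta^2$, $\eta^3$ and $\eta^4$, respectively. These sum to less than $1$; scale them by a common constant to get weights $q_d$ that sum to $1$. The \emph{score} $\sigma_d$ of a posted desk is $0$. The score of a clearing desk is $V-2G$, truncated to $[0,B]$. Only finitely many scores are positive, by Lemma~\ref{lem:vol}(b). Draw desk $d$ with probability
\[
p_d(N)=q_d\exp\bigl(\zeta_d(\sigma_d-\lambda)\bigr),
\]
where $\lambda\ge0$ is the unique number that makes these sum to $1$. Write $P_\ell$ for the probability of the clearing desk of level $\ell$.

If all scores rise by amounts in $[0,c]$, then so does $\lambda$. This has two consequences. First, changing one limit changes each $p_d$ by a factor of at most $e^{\zeta_d}$. Second, if the scores in $X'$ exceed those in $X$ by $\Delta_\ell\ge0$, then only desks whose score rose can gain probability. The total variation distance therefore satisfies
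\begin{equation}\label{eq:tv}
\|p(X')-p(X)\|\le\sum_\ell P_\ell(X')\min(1,\zeta_\ell\Delta_\ell).
\end{equation}

A \emph{state} is a posted desk, or a clearing desk together with a value of $R$. From now on $d$ denotes a state, and sums over states include integration against $\phi$.

Consider a bid with limit $b$. Let $N_z$ be the book with that limit changed to $z$, and let $x_d(N_z)$ be the probability that the bid is executed in state $d$. If it is executed in state $d$, it pays
\begin{equation}\label{eq:pay}
b-\int_0^b\frac{p_d(N_z)\,x_d(N_z)}{p_d(N)\,x_d(N)}\,dz .
\end{equation}
Asks are paid by the reflected formula. This completes the definition of FNDA.

\section{Analysis}\label{sec:analysis}
\subsection{Rationality, budget and gain}
The \emph{critical limit} of a bid in a state is the infimum of the limits at which it is admitted. The integrand in \eqref{eq:pay} is $0$ below the critical limit, and lies in $[1-3\eta,1+\eta]$ above it. Hence FNDA is IR, and every price is within $3\eta$ of the critical limit.

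At a posted desk, the critical limits of bids are at least $\delta/2$ above the middle of the cell, and those of asks are at least $\delta/2$ below it. At a clearing desk, they are at least $\delta$ above and below $\pi_N(R)$. Since $\delta\ge6\eta$, there is no deficit, and all prices lie in $[0,1]$.

To bound the loss, let $\ell^*$ be the largest level whose clearing desk has the full score $B$, or $\ell_0-1$ if there is none. Mark its parameters by a star, and put $Y=\sum_{j\le k}\min(g_j,\delta^*)$. For $\ell>\ell^*$, Lemma~\ref{lem:vol}(b) shows that at most $2G+B+H=O(\ell^22^\ell)$ deals have $g_j>2\delta_\ell$. If $\ell$ is the first level above $\ell^*$ with $g_j>2\delta_\ell$, then $\min(g_j,\delta^*)\le4\delta_\ell$. Therefore
\[
Y=O\Bigl(\sum_\ell\min(k2^{-\ell},\ell^2)\Bigr)=O(\log^3(k+2)).
\]
Also $\delta^*\OPT\le Y$. If $\ell^*=\ell_0-1$, then $\delta^*=1$ and we are done.

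Otherwise, call a desk \emph{good} if it is a clearing desk of level at least $\ell^*$ with score at least $1$. The other desks have total probability $O(\eta^*)$:
\begin{itemize}
\item Above level $\ell^*$ they have $p_d\le e\,q_d$, and these weights sum to $O(\eta^*)$.
\item At the remaining levels their scores are at most $B^*/2$. Since $P_{\ell^*}\le1$, we have $\lambda\ge B^*-4\ln(1/\eta^*)/\zeta^*=0.6B^*$. So $p_d\le q_d\,e^{-0.1\zeta^*B^*}=q_d\,\eta^*$.
\end{itemize}
By IR, they contribute a loss of $O(\eta^*\OPT)=O(Y)$.

A good desk cannot be closed by changing one limit. So, with $\pi=\pi_N(R)$, deep bids pay at most $\pi+2\delta$ and deep asks receive at least $\pi-2\delta$. Orders that are out would gain nothing at these prices, and at most $11W$ orders are near. The traders therefore get at least
\[
(1-\eta)\sum_{j\le k}(g_j-4\delta)^+-11W\ \ge\ \OPT-5Y-11W .
\]
Finally, $2G\le V\le k+H$ gives $W=O(\log k)$. This proves the bound in Theorem~\ref{thm:main}. It remains to prove false-name-proofness.

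\subsection{False orders at one clearing desk}
Fix a buyer with value $v$, who faces a book $M$ and submits a set $F$ of orders. Put $N=M\cup F$. If $F$ has no bid, his utility is at most $0$. Otherwise let $i$ be his best bid, with limit $b$, and call his other orders \emph{extra}. Let $N_z$ be $N$ with the limit of $i$ changed to $z$, and let $M_z$ be $N_z$ without the extra orders. Let $e_d$ be the number of extra orders admitted in state $d$ on the book $N$. Indices refer to $N$ unless we say otherwise.

Consider a clearing desk that is open on every $M_z$, and hence on every $N_z$. Among the orders of $F$ admitted at $R$, let $n(R)$ be the number of bids minus the number of asks. Let $C(R)$ be the sum of the bids' quotes minus the sum of the asks' quotes. A truthful buyer would be quoted $\pi_M(R+1)$, so define the \emph{advantage}
\[
\gamma(R)=\begin{cases}\pi_M(R+1)-C(R)&n(R)\ge1\\ n(R)-C(R)&n(R)\le0.\end{cases}
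\]

\begin{lemma}\label{lem:key}
If a measurable set $\mathcal D\subseteq[-T,T]$ contains every $R$ with $e_R\ge1$, then
\[
\int_{\mathcal D}\gamma\,\phi\,dR\ \le\ 2\eta\int e_R\,\phi\,dR+\eta^{10}.
\]
\end{lemma}
\begin{proof}
\textbf{The advantage is small.} Write $\pi=\pi_N(R)$ and $n=n(R)$. By Lemma~\ref{lem:clear}(b), $C\ge n\pi$. Since $\pi\in[\delta,1-\delta]$, both $\pi$ and $1-\pi$ are at least $\mu(\pi)/2$.

Suppose $n\ge1$, and take a point $t$ of value $\pi$ with $|E_N(t)-R|\le W+1$. With at most $2W+3$ exceptions, the admitted orders are the bids after $t$ and the asks before $t$. Deleting $F$ therefore gives $E_M(t)\ge E_N(t)+n-(2W+3)\ge R-3W-3$. After $5W$ further phantoms we have $\Lambda_M\ge R+1$. So $\pi_M(R+1)$, which is at most $1$, exceeds $\pi$ by at most $5/\kappa$ in the coordinate $\xi$. By \eqref{eq:xi}, $\pi_M(R+1)-\pi\le6\mu(\pi)/\kappa$. In all cases, then,
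\begin{equation}\label{eq:cases}
\gamma\le 6\mu(\pi)/\kappa\ \text{ if }n=1,\qquad \gamma\le0\ \text{ if }n=0,\qquad \gamma\le-\mu(\pi)/4\ \text{ otherwise.}
\end{equation}
The tail $|R|>T-10W$ has probability at most $e^{10-2W}\le\eta^{10}$, and $\gamma\le1$. It remains to charge the positive advantage outside the tail to negative advantage at values of $R$ with $e_R\ge1$.

List the orders of $F$ along the line. If $F$ has $m$ bids, call the $m$-th order in this list the \emph{pivot} $f$. Call the earlier ones \emph{low} and the later ones \emph{high}. By Lemma~\ref{lem:clear}(a), a low order of index $>R+W$ forces $n(R)\ge2$, and a high order of index $<R-W$ forces $n(R)\le-1$. Take $R$ outside the tail with $\gamma(R)>0$, so that $n(R)=1$.

\smallskip\noindent\textbf{Case 1:} a low or high order has index within $6W$ of $R$. Put $R'=R-8W$ if there is such a low order, and $R'=R+8W$ otherwise. Then $n(R')\ge2$ or $n(R')\le-1$, respectively. So $e_{R'}\ge1$, and each $R'$ arises from at most one $R$. The prices $\pi_N(R)$ and $\pi_N(R')$ are within $11/\kappa$ in the coordinate $\xi$, so their $\mu$-values differ by a factor of at most $2$. Also $\phi(R)\le e^8\phi(R')$. Since $\kappa>48e^8$, \eqref{eq:cases} gives $\gamma(R)\phi(R)\le|\gamma(R')|\phi(R')$.

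\smallskip\noindent\textbf{Case 2:} there is no such order. As $n(R)=1$, all low orders precede the near entries and all high orders follow them. The admitted ones among them are the low asks and the high bids. They are deep, so all have the quote $\pi$.

Suppose $f$ is a bid. Then the high bids are as many as the low asks. Their quotes cancel, and deleting the low and high orders leaves the near entries and their indices unchanged. So $C=\pi_f=\pi_M(R+1)$, contradicting $\gamma(R)>0$.

Hence $f$ is an ask, and the high bids outnumber the low asks by one. Put $M'=M\cup\{f\}$ and $R_0=\Lambda_M(f)$. By Lemma~\ref{lem:smooth}(a), $\Lambda_N=\Lambda_{M'}-1$ and $\Lambda_{N-f}=\Lambda_M-1$ on the stretch where $|E_N-R|\le2W$. So $f$ is admitted exactly when $R>R_0$, and
\begin{equation}\label{eq:gamma}
\gamma(R)=\begin{cases}\pi_M(R+1)-\pi_{M'}(R+1)&R\le R_0\\ \pi_M(R)-\pi_{M'}(R+1)&R>R_0.\end{cases}
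\end{equation}
Lemma~\ref{lem:smooth}(b) gives $\pi_{M'}(y)\ge\pi_M(y)$ for $y\le R_0$. So every $R$ of Case 2 lies in $[R_0-1,R_0]$. If there is such an $R$, then no low or high order is near for any value in $[R_0-1,R_0+1]$, and \eqref{eq:gamma} holds on that whole interval. On its right half, $n=0$, $\gamma\le0$ and $e_R\ge1$.

We compare the two halves by integrating over prices. For a price $t$, put $x=\Lambda_M(t)-R_0$ and $y=\Lambda_{M'}(t)-\Lambda_M(t)$. Then
\begin{align*}
\int_{R_0-1}^{R_0}\gamma^+\,dR&=\int\bigl|(x,\,x+y]\cap[0,1]\bigr|\,dt,\\
\int_{R_0}^{R_0+1}|\gamma|\,dR&=\int\bigl|(x+y-1,\,x]\cap[0,1]\bigr|\,dt .
\end{align*}
The first integrand vanishes unless $t$ is after $f$, $0\le x<1$ and $y>0$. In that case the two integrands are $\min(y,1-x)$ and $\min(x,1-y)$. If also $t\ge f+\eta$, then $x\ge2y$ by Lemma~\ref{lem:smooth}(c). It follows that $1-y\ge y+(1-x)$, so the second integrand is at least twice the first. Hence
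\[
\int_{R_0-1}^{R_0}\gamma^+\,dR\le\eta+\frac12\int_{R_0}^{R_0+1}|\gamma|\,dR .
\]
On $[R_0-1,R_0+1]$ the density $\phi$ varies by a factor of at most $2$. So the right half pays for the left half, up to $2\eta\int e_R\,\phi\,dR$. The right half has $n=0$, so it was not charged in Case 1. \qed
\end{proof}

\subsection{False-name-proofness}
Put $\Phi=\sum_d p_d(N)\,\eta_d\,e_d$, and let $\Phi_\ell$ be the part of this sum from level $\ell$. We show that the extra orders cost at least $K\Phi/2$ in fees and bring a benefit of $O(\Phi)$. \emph{In this subsection, the hidden constants do not depend on $K$.} The probabilities $x_d$ refer to the bid $i$, and $p_d,P_\ell$ without an argument refer to $N$.

\paragraph{Step 1: clean and dirty states.}
A posted state is \emph{dirty} if $e_d\ge1$, and \emph{clean} otherwise. In a clean posted state, $x_d(N_{\min(z,b)})\le x_d(M_z)$ for all $z$, since deleting unadmitted orders does not affect an admitted bid.

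At a clearing desk, call an extra order \emph{visible at $R$} if it is a bid of index $\ge R-6W$ or an ask of index $\le R+6W$. If none is visible, then all extra orders are out in every $N_z$. In that case $x_d(N_z)=x_d(M_z)$, provided that the desk is open on both books or closed on both.

Call a level \emph{inert} if $V(N)<2G-1$, or if no extra order is visible at any $R$. By Lemma~\ref{lem:vol}(a), its clearing desk has the same score and the same status on $N_z$ as on $M_z$. We declare all its clearing states clean.

Now take a level that is not inert. By Lemma~\ref{lem:vol}(c), one of its lottery desks admits an extra order. The clearing desk, with score $\sigma$, has $\eta e^{\zeta\sigma}$ times the probability of that desk. Hence
\begin{equation}\label{eq:guard}
P_\ell\le e^{\zeta\sigma}\,\Phi_\ell\le\eta^{-10}\Phi_\ell .
\end{equation}
Let $w$ count the extra bids of index $\ge-1$ and the extra asks of index $\le1$. By Lemma~\ref{lem:vol}(a), $0\le V(N_z)-V(M_z)\le w$. If the clearing desk is open on $N$, it admits each of these orders with constant probability, so
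\begin{equation}\label{eq:w}
\eta\,w\,P_\ell=O(\Phi_\ell).
\end{equation}
There are two possibilities.
\begin{itemize}
\item The level is \emph{light}: $V(M_0)<2G$. Then $\sigma\le w+1$. We get $P_\ell=O(\Phi_\ell)$, from \eqref{eq:guard} if $\zeta\sigma\le1$ and from \eqref{eq:w} otherwise. We declare all its clearing states dirty.
\item The level is \emph{regular}: $V(M_0)\ge2G$. Its clearing desk is open on all $M_z$ and $N_z$. We declare $R$ dirty if an extra order is visible at $R$, and clean otherwise. An order visible at $R$ outside the tail is admitted at $R-8W$ or at $R+8W$. The tail states have total probability at most $\Phi_\ell$, by \eqref{eq:guard}.
\end{itemize}
Clean states have $e_d=0$. Summing the estimates above over the levels, and using \eqref{eq:tv}, we obtain for every $z$
\begin{equation}\label{eq:small}
\sum_{d\text{ dirty}}\eta_d\,p_d=O(\Phi),\qquad \|p(N_z)-p(M_z)\|=O(\Phi).
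\end{equation}

\paragraph{Step 2: utility in dirty states.}
Let $\theta_d$ be the critical limit of $i$ on the books $M_z$, or $1$ if it is never admitted. Let $\bar U_d$ be the buyer's utility on $N$ if all his admitted orders were executed at their critical limits. Each of them fails with probability at most $2\eta$, and a failure changes his utility by at most $1$. So his expected utility in state $d$ is at most $\bar U_d+5\eta(e_d+1)$.

Suppose that a posted desk admits $n^+$ of his bids and $n^-$ of his asks. If $n^+\le n^-$, then $\bar U_d\le-\delta e_d/2$. If $n^+>n^-$, then $i$ is admitted, with some critical limit $\theta$, and $\bar U_d\le v-\theta-\delta e_d/2$. For $z>\theta$, passing from $N_z$ to $M_z$ removes $n^-$ admitted asks and $n^+-1\ge n^-$ admitted bids. So $i$ stays admitted and $\theta_d\le\theta$, unless the deletion closes the desk.

The latter can happen only at a lottery desk, and only if $\min(D,A)$ drops. Then the plain desk $d'$ of the same cell has $e_{d'}\ge1$, and $p_d=\eta\,p_{d'}$. Such desks therefore have total probability at most $\Phi$.

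In a light level, clearing states have $\bar U_d\le1-\delta e_d$ and total probability $O(\Phi_\ell)$. In a regular level, $\theta_d=\pi_M(R+1)+\delta$, and $i$ is admitted whenever $n(R)\ge1$. Hence
\[
\bar U_d\le(v-\theta_d)^++\gamma(R)-\delta e_d .
\]
By Lemma~\ref{lem:key} and \eqref{eq:guard}, the terms $\gamma$ in the dirty states of this level contribute at most $3\Phi_\ell$.

Finally, $p_d\,(v-\theta_d)^+\le\int_0^v p_d(N_z)\,x_d(M_z)\,dz+3\eta\,p_d$. Using \eqref{eq:small}, the dirty states contribute to his expected utility at most
\begin{equation}\label{eq:dirty}
\int_0^v\sum_{d\text{ dirty}}p_d(N_z)\,x_d(M_z)\,dz+O(\Phi)-K\Phi/2 .
\end{equation}

\paragraph{Step 3: utility in clean states.}
Put $y_d(z)=x_d(N_z)$ in clearing states and $y_d(z)=x_d(N_{\min(z,b)})$ in posted states. These functions are nondecreasing, and $y_d(z)\le x_d(M_z)$ in clean states. Let $Q(z)=\sum_{d\text{ clean}}p_d(N_z)\,y_d(z)$. By \eqref{eq:pay}, the clean states contribute exactly
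\begin{equation}\label{eq:clean}
(v-b)\,Q(b)+\int_0^bQ(z)\,dz=\int_0^vQ(z)\,dz+\int_v^b\bigl(Q(z)-Q(b)\bigr)\,dz .
\end{equation}
We claim that $Q(z)\le Q(z')+O(\Phi)$ whenever $z<z'$. This bounds the last integral by $O(\Phi)$, whether $v<b$ or $v>b$.

Suppose the score of level $\ell$ is higher on $N_{z'}$ than on $N_z$. Then its clearing desk is open on $N_{z'}$. By Lemma~\ref{lem:vol}(a), there is a unit interval $J_\ell\subseteq[-5W-1,-5W+1]$ of values $R$ at which $i$ is deep in $N_{z'}$ but not in $N_z$. In these states $y_d(z')-y_d(z)\ge\eta$. Moreover $\phi\ge e^{-6}/(2W)\ge\zeta/\eta$ on $J_\ell$. Let $J$ be the set of all these states, over all such levels. By \eqref{eq:tv},
\[
\|p(N_{z'})-p(N_z)\|\le\sum_{d\in J}\eta_d\,p_d(N_{z'}).
\]
Consequently
\begin{align*}
Q(z')-Q(z)&\ge\sum_{d\in J\text{ clean}}\eta_d\,p_d(N_{z'})-\|p(N_{z'})-p(N_z)\|\\
&\ge-\sum_{d\text{ dirty}}\eta_d\,p_d(N_{z'}),
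\end{align*}
and the claim follows from \eqref{eq:small}.

\paragraph{Step 4: conclusion.}
Add \eqref{eq:dirty} and \eqref{eq:clean}, and use \eqref{eq:small} to replace $p(N_z)$ by $p(M_z)$. The expected utility of submitting $F$ is at most
\[
\int_0^v\sum_d p_d(M_z)\,x_d(M_z)\,dz+c\,\Phi-K\Phi/2
\]
for an absolute constant $c$. By \eqref{eq:pay}, the integral is the expected utility of one truthful bid. It does not depend on the name of that bid, since ties occur for only countably many $z$. Choosing $\ell_0$ so that $K\ge2c$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Alternatives}\label{sec:alt}
FNDA is weaker than SBBA in three ways. The operator keeps some money, incentives hold only in expectation, and the guarantee is additive. We now show that an anonymous mechanism cannot avoid any of these.

Call a mechanism \emph{anonymous} if the expected utility of a truthful order does not depend on the names in the book. FNDA is anonymous. Fix integers $m\ge2$ and $k\ge1$, and a number $0<g\le1/(4m)$. For $j=0,\dots,m-1$, let $X_j$ be the market with $k$ sellers of value $j/m$ and $k$ buyers of value $j/m+g$.

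\begin{theorem}\label{thm:neg}
Consider an anonymous, IR, false-name-proof mechanism with no deficit.

(a) If the operator's expected revenue is at most $\varepsilon$ in every $X_j$, then in some $X_j$ the expected number of deals is at most $(4/m+2m\varepsilon)k$.

(b) If the mechanism is deterministic, then it performs a deal in at most one $X_j$.
\end{theorem}

With $\varepsilon=0$ and $g=1/(4m)$, part (a) shows that strong budget-balance limits the approximation ratio to $4/m$, for every $m$ and every $k$. For $m=8$ the loss is at least $k/64$. Since the revenue is always at most $kg$, letting $g\to0$ also rules out any positive ratio that depends on $k$ alone. By part (b), a lottery over deterministic mechanisms of this kind trades in some $X_j$ with probability at most $1/m$.

\begin{proof}
(a) We first bound the trade between one buyer and one seller, in the spirit of Hagerty and Rogerson \cite{HR87}. Fix their two names. Let $\tau_d$ be the smallest trade probability over pairs of values that are multiples of $1/m$, with the buyer's value higher by $d/m$. At such a pair, truthfulness and IR give each trader utility at least $(\tau_1+\dots+\tau_{d-1})/m$. With no deficit, the two utilities sum to at most the gain-from-trade. So $d\,\tau_d\ge2(\tau_1+\dots+\tau_{d-1})$. By induction, $\tau_d\ge(d+1)\tau_1/3$ for $d\ge2$, and thus $\tau_1\le3/m$. Hence, for some $j$, a buyer of value $(j+1)/m$ facing one ask at $j/m$ has utility at most $3/m^2$.

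Let $ak$ be the expected number of deals in $X_j$. By anonymity, each seller in $X_j$ has utility at most $ag$. Some ask is executed with probability at least $a$. A buyer of value $(j+1)/m$ who faces only this ask can submit all the other orders of $X_j$. His net position is $1$ when that ask is executed, and $0$ otherwise. He pays what the real seller and the operator receive. So his utility is at least $a/m-ag-\varepsilon$. Therefore $3a/(4m)-\varepsilon\le3/m^2$, which gives the claim.

(b) Let $\top$ denote a bid of limit $1$, and let $1-P(M)$ be the utility of a truthful $\top$ facing $M$. By truthfulness, every executed bid facing $M$ pays $P(M)$, and every bid above $P(M)$ is executed. Fix $s<b$, and call a book a \emph{cluster} if it has only asks at $s$ and bids at $b$.

We claim that if some cluster has a deal, then $P(\{\text{ask }s\})\le2b-s$. We may assume $2b-s<1$. Some cluster $M$ has $P(M)\le b$; take a smallest one. In $M+\top$ every order is executed, since otherwise the buyer could supply an unexecuted order himself, and a smaller cluster would do. If $M$ has no bid, it is a single ask and we are done. Otherwise a bid at $b$ is executed in $M+\top$. So there is a cluster $L$ with $P(L+\top)\le b$; again take a smallest one.

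In $L+\top+\top$, both bids $\top$ are executed at a price of at most $b$. Some ask is executed too, at a price of at least $s$. Let $L'$ be $L$ without this ask. A buyer facing $L'$ can submit these three orders, so $P(L')\le2b-s$. In $L'+\top$, the bid $\top$ is executed. No bid at $b$ is executed there, by the minimality of $L$. So exactly one ask is executed. A buyer facing only this ask can submit all the other orders, which proves the claim.

By reflection, if some cluster has a deal, then an executed ask facing a single bid at $b$ receives at least $2s-b$. Now suppose that $X_j$ and $X_{j'}$ both have deals, with $j<j'$. Consider one ask at $j/m$ and one bid at $j'/m+g$. They trade. The buyer pays at most $j/m+2g$, and the seller receives at least $j'/m-g$. This is a deficit, since $3g<1/m$. \qed
\end{proof}

\section{Future Work}
1. We have not determined the optimal loss of the traders, and we do not claim that the exponent $3$ is needed. A mechanism with small constants would also be of interest.

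2. FNDA treats a single market with single-unit traders. Can the traders keep almost all the gain, despite false names, when they trade several units, or in the spatially distributed markets considered in \cite{SBBA}?

\end{document}
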